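# A minimax optimal ordering for the parallel block Jacobi method with conservative rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best convergence guarantee, uniform in the block size, that an ordering can give the parallel block Jacobi method with a fixed partition into $2p\times2p$ blocks. First, we show that an ordering based on the perfect shuffle multiplies the squared off-diagonal norm of every symmetric matrix by at most an explicit number $\gamma_k$ in $k$ steps. The limiting factor per step is $1-1/(2p-\log_2p+O(1))$, and for $p=2^m$ it is half the $m$-step Fibonacci constant. Next, we construct a matrix with large blocks on which no ordering improves on $\gamma_k$ by more than an arbitrarily small amount. This lower bound assumes that the eigenvectors of each subproblem are arranged conservatively, for example by QR factorization with column pivoting. It does not cover their arrangement by eigenvalue.

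**Keywords** symmetric eigenvalue problem, block Jacobi method, dynamic ordering, lower bound

## 1. Introduction

Consider computing the full eigendecomposition of a real symmetric matrix $A$ on $p\ge2$ processors. The parallel block Jacobi method cuts $A$ into $2p\times2p$ blocks and, at each step, diagonalizes $p$ disjoint $2\times2$ block principal submatrices. The steps are coarse grained, which suits parallel machines. Their number depends on the *ordering*, that is, on how the block indices are paired.

Cyclic orderings, such as round robin [1], fix the pairs in advance. Their convergence theory [2, 3] has constants that depend on the block size. The dynamic ordering of Bečka, Okša and Vajteršic [4] chooses the pairs by a greedy weighted matching. It converges globally [5], and ultimately quadratically under separation assumptions on the eigenvalues [5, 6]. Kudo, Yasuda and Yamamoto [7] proved that each step multiplies the squared off-diagonal norm by at most $1-1/(4p-3)$, whatever the block size. A uniformly random matching gives $1-1/(2p-1)$ in expectation, by the averaging argument applied to single pivots in [8]. Recent experiments also show that computing the matching can be expensive [9].

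These are all upper bounds for particular orderings. They leave open whether an ordering that inspects eigenvalue gaps, or plans many steps ahead, could guarantee much faster convergence. We know of no earlier lower bound that applies to every ordering of the block method.

This paper solves the problem of the best ordering, in the worst case over all matrices and block sizes, for a fixed partition and exact arithmetic. There are two results.

First, we give an ordering that achieves an explicit factor $\gamma_k$ after $k$ steps, for every arrangement of the eigenvectors of the subproblems (Theorem 4). It computes no matching. Blocks travel along the fixed links of a perfect shuffle [10], and each processor makes one binary choice per step.

Second, we show that $\gamma_k$ cannot be improved (Theorem 8). For every $k$ there is a single matrix, with large blocks, that defeats all orderings at once, including those that know the whole matrix. Here we assume that the eigenvectors are arranged *conservatively*: if almost all of them can stay in their blocks, then almost all of them do. This is a block form of the usual restriction $|\theta|\le\pi/4$, and the column pivoting of Drmač [2] satisfies it. Under this assumption the linear convergence in [7] is unavoidable, and as $p\to\infty$ its bound on the number of steps is within a factor $2+o(1)$ of the optimum.

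Section 2 describes the method and the shuffle ordering. Section 3 proves the convergence theorem and Section 4 the matching lower bound. Section 5 concludes.

## 2. The parallel block Jacobi method and the shuffle ordering

Let $q=2p$, and let $A$ have $q\times q$ blocks $A_{I,J}$ of order $b$. We call the block indices $0,\dots,q-1$ *positions*. Put

$$w_{I,J}=\|A_{I,J}\|_F^2,\qquad \operatorname{off}(A)^2=\sum_{I\ne J}w_{I,J}.$$

A step is specified by a matching of the positions, not necessarily perfect, whose pairs are called *pivots*. For each pivot $\{X,Y\}$ we compute an orthogonal matrix $P$ of order $2b$ that diagonalizes the principal submatrix on $X$ and $Y$, and apply it as a similarity transformation. The first $b$ columns of $P$ go to $X$ and the others to $Y$. After $t$ steps the matrix is $A^{(t)}=(V^{(t)})^\top AV^{(t)}$.

A *schedule* is a sequence of matchings. An *ordering* is any procedure, possibly randomized, that produces a schedule from $A$.

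As noted in [7], a step sets the weights of its pivots to zero, and for any two of its pivots $\{X,Y\}$ and $\{X',Y'\}$ it preserves

$$w_{X,X'}+w_{X,Y'}+w_{Y,X'}+w_{Y,Y'}.\tag{1}$$

The shuffle ordering is shown as Algorithm 1. Processor $\ell$ holds positions $2\ell$ and $2\ell+1$, and sends one block to each of the processors $2\ell\bmod p$ and $(2\ell+1)\bmod p$. Lines 1, 4 and 5 only rename blocks, so this is an ordering in the above sense.

**Algorithm 1** Parallel block Jacobi method with shuffle ordering

```
1: Choose a placement of the q blocks in the positions 0, ..., q-1.
2: for t = 1, ..., k do
3:     Diagonalize the pivots {2l, 2l+1}, l = 0, ..., p-1, in parallel.
4:     For each l choose a bit. If it is 1, exchange blocks 2l and 2l+1.
5:     Move the block in position I to position 2(I mod p) + floor(I/p).
6: end for
```

In the *random* version, the placement and the bits are independent and uniform. In the *dynamic* version they are computed from the weights, as described in the proof of Theorem 4.

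## 3. Global convergence theorem for the shuffle ordering

The bound to be improved is the following.

**Theorem 1** ([7]) *With the greedy dynamic ordering, $\operatorname{off}(A^{(t+1)})^2\le\left(1-\frac1{4p-3}\right)\operatorname{off}(A^{(t)})^2$.*

To define our constants, let $r_j$ be the probability that two independent uniform elements of $\{0,\dots,2^j-1\}$ are congruent modulo $p$. With $a_j=2^j\bmod p$,

$$r_j=\frac1p+\frac{a_j(p-a_j)}{p\,4^j}.\tag{2}$$

The residue classes differ in size by at most one. Hence $r_j$ is the least value of $\sum_i(n_i/2^j)^2$ over nonnegative integers $n_1,\dots,n_p$ with sum $2^j$. Doubling the $n_i$ shows that $c_j=r_{j-1}-r_j\ge0$. Define $h_k=1$ for $k\le0$, and

$$h_k=\sum_{j\ge1}c_jh_{k-j},\qquad \gamma_k=\frac q{q-1}\,h_k\qquad(k\ge1).\tag{3}$$

**Lemma 2** *The equation $\sum_{j\ge1}c_j\rho^{-j}=1$ has a unique root $\rho_p\in[1/2,1)$. We have $h_k\le\rho_p^k$, $\lim_k\gamma_k^{1/k}=\rho_p$, and*

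$$\frac1{1-\rho_p}=2p-\log_2p+O(1).$$

**Proof** Put $\bar r_j=r_j-1/p$. By (2), $0\le\bar r_j\le\min(2^{-j},p4^{-j-1})$, so the series converges for $\rho\ge1/2$. It decreases in $\rho$, is at least 1 at $\rho=1/2$ because $c_1=1/2$, and equals $1-1/p$ at $\rho=1$. This gives the root, and induction gives $h_k\le\rho_p^k$.

If $\tilde\rho$ is the root of the equation truncated after $J$ terms, induction gives $h_k\ge\tilde\rho^{\,k+J}$. Since $\tilde\rho\to\rho_p$ as $J\to\infty$, the limit follows.

Let $z=1/\rho_p$ and $G(z)=\sum_{j\ge0}\bar r_jz^j$. Summation by parts turns the equation into $(z-1)G(z)=1/p$, so $1/(1-\rho_p)=1+pG(z)$. From $G(z)\ge1-1/p$ we get $z-1\le1/(p-1)$. As $G'$ is bounded on $[1,3/2]$ uniformly in $p$, we have $pG(z)=pG(1)+O(1)$. Finally, $\bar r_j=2^{-j}-1/p$ for $j\le\log_2p$, and the remaining terms sum to $O(1/p)$. (QED)

Both of our theorems rest on the following model. Given a schedule, a *switching* assigns a bit to each pivot of each step. Token $\alpha$ starts in position $\alpha$. The two tokens in a pivot *meet* there, and they exchange positions if its bit is 1. Line 5 of Algorithm 1 only renames the positions, so the pivots of that algorithm form a schedule, which we call the shuffle schedule.

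**Lemma 3** *For any schedule and a uniformly random switching, a uniformly random pair of distinct tokens does not meet in steps $1,\dots,t$ with probability at least $\gamma_t$. Equality holds for the shuffle schedule.*

**Proof** Take two independent walkers with uniform starting positions. A walker in a pivot moves to either of its two positions with probability $1/2$. Let $\zeta$ be the first step at whose beginning the walkers are in the same position or the same pivot. Put $H_t=\Pr(\zeta>t)$, so that $H_t=1$ for $t\le0$.

The walkers start apart with probability $1-1/q$, and they then move like two tokens until they meet. Thus the probability in the lemma is $qH_t/(q-1)$.

Condition on $\zeta=s\le t$ and on the paths before step $s$. After step $t$, the positions of the walkers are independent and have the same distribution, whose probabilities are multiples of $2^{-(t-s+1)}$. The most even such distribution on $2p$ positions consists of two copies of the one that defines $r_{t-s}$. So the walkers coincide with probability at least $r_{t-s}/2$.

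For the shuffle schedule this is an equality. Indeed, a walker on processor $\ell$ is found $j$ steps later on processor $(2^j\ell+u)\bmod p$, with $u$ uniform in $\{0,\dots,2^j-1\}$, and a further fair bit gives its position.

Unconditionally, the walkers stay independent and uniform. They coincide after step $t$ with probability $1/(2p)$, and only if $\zeta\le t$. Therefore

$$\sum_{s=1}^t(H_{s-1}-H_s)\,r_{t-s}\le\frac1p .$$

Since $r_0=1$ and $\sum_{j\ge t}c_j=r_{t-1}-1/p$, this is the same as $H_t\ge\sum_{j\ge1}c_jH_{t-j}$. The $c_j$ are nonnegative, so $H_t\ge h_t$ by induction, with equality for the shuffle schedule. (QED)

For $p=2^m$, recurrence (3) reads $h_k=\sum_{j=1}^m2^{-j}h_{k-j}$. Thus $2^kh_k$ obeys the $m$-step Fibonacci recurrence. Wright [11] found the same recurrence for heterozygosity under maximum avoidance of inbreeding. Lemma 3 is an exact form of the observation in [12, 13] that such avoidance hastens the eventual loss of heterozygosity.

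**Theorem 4** *Let $p\ge2$ and $k\ge1$. For every symmetric $A$, every block size and every choice of the eigenvector matrices $P$, the random version of Algorithm 1 satisfies*

$$\mathbb E\operatorname{off}(A^{(k)})^2=\gamma_k\operatorname{off}(A)^2 .$$

*The dynamic version satisfies $\operatorname{off}(A^{(k)})^2\le\gamma_k\operatorname{off}(A)^2$. Given the weights, it chooses the bits of a step in $O(p^2)$ operations.*

**Proof** Let $y_j(I,J)$ be the probability that tokens in positions $I\ne J$ do not meet in $j$ steps of the shuffle schedule, and put

$$\Psi_j(A)=\sum_{I\ne J}y_j(I,J)\,w_{I,J}.$$

Then $\Psi_0(A)=\operatorname{off}(A)^2$. For $j\ge1$, $y_j(I,J)$ vanishes if $I$ and $J$ are on the same processor, and otherwise depends only on their two processors. By (1), line 3 leaves $\Psi_j$ unchanged.

After line 3 the pivots have weight zero. Lines 4 and 5 then carry each remaining weight as they carry a pair of tokens. Averaging over the bits of step $t+1$ therefore gives

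$$\mathbb E\,\Psi_{j-1}(A^{(t+1)})=\Psi_j(A^{(t)}).$$

By Lemma 3, the mean of $\Psi_k$ over the initial placements is $\gamma_k\operatorname{off}(A)^2$. This proves the first claim.

The dynamic version uses the method of conditional expectations. It places the blocks one at a time without increasing the conditional mean of $\Psi_k$. In step $t$ it fixes the bits one at a time without increasing the conditional mean of $\Psi_{k-t}(A^{(t)})$. Each bit affects $O(p)$ terms. The tables $y_j$ do not depend on $A$ and can be computed beforehand. (QED)

Table 1 compares the factors. The third column is the guarantee for an exact maximum weight matching from the second step on. It holds because the previous matching has weight zero and the remaining edges split into $2p-2$ perfect matchings.

Table 1. Guaranteed factors per step for $\operatorname{off}^2$.

| $p$ | greedy (Theorem 1) | exact matching | shuffle (limit $\rho_p$) |
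|---|---|---|---|
| 2 | 0.800 | 0.500 | 0.500 |
| 4 | 0.923 | 0.833 | 0.809 |
| 8 | 0.966 | 0.929 | 0.920 |
| 16 | 0.984 | 0.967 | 0.964 |

## 4. Optimality of the shuffle ordering

A lower bound would be easy if the columns of $P$ could be arranged maliciously. We prove one for arrangements that try to keep $P$ close to block diagonal.

**Conservative rotations** Let $P_{12}$ be the upper right $b\times b$ block of $P$. Put $\Delta(P)=\|P_{12}\|_F^2/b$, and let $\Delta_*(P)$ be the minimum of $\Delta$ over all column permutations of $P$. Fix a nondecreasing function $\kappa$ with $\kappa(\eta)\to0$ as $\eta\to0$. We call $P$ *$\kappa$-conservative* if

$$\Delta(P)\le\kappa(\Delta_*(P)).$$

The minimizing permutation qualifies with $\kappa(\eta)=\eta$. So does the arrangement used in [2], with a different $\kappa$.

**Lemma 5** *If the columns of $P$ are ordered by QR factorization with column pivoting of its first $b$ rows, then $\Delta(P)\le4\sqrt{\Delta_*(P)}$.*

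**Proof** Consider the columns of these $b$ rows, and put $\eta=\Delta_*(P)$. There is a set $S$ of $b$ columns such that the others have total squared norm $\eta b$.

The rows are orthonormal. So after $j$ columns have been selected, the residuals have total squared norm $b-j$, and the next selected column has squared norm at least $(b-j)/(2b)$.

Let $s>0$. All but at most $sb$ of the $b$ selected columns have squared norm at least $s/2$, and at most $2\eta b/s$ such columns lie outside $S$. Hence at most $(s+2\eta/s)b$ columns of $S$ are missed, and $\Delta(P)\le\eta+s+2\eta/s$. Minimizing over $s$ gives the claim. (QED)

**One source of randomness for all schedules** The hard matrix must imitate a random switching for every schedule at once. Fix $k$. For tokens $\alpha\ne\beta$, let $\tau_{\alpha\beta}$ flip the bit of the pivot where $\alpha$ and $\beta$ first meet, and do nothing if they never meet. The flip does not change where they first meet, so $\tau_{\alpha\beta}$ is an involution.

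Let these maps act on the disjoint union of the sets of switchings of all schedules of length $k$. They generate a finite group $\Gamma$. We write $0$ for the switching whose bits are all zero.

Call two positions *linked* if the most recent pivot containing either of them consists of exactly these two. A pivot is *repeated* if its positions are linked just before it.

**Lemma 6** *Fix a schedule, and let $g$ be uniform in $\Gamma$. Then $g(0)$ has bit 0 at the repeated pivots and independent fair bits at the others.*

**Proof** The switching $g(0)$ is uniform on the orbit of $0$. A first meeting never occurs at a repeated pivot, so those bits stay 0. Deleting these pivots changes neither the motion, nor the first meetings, nor the links. We may therefore assume that there are none, and we must show that every switching is in the orbit. List the pivots $e_1,e_2,\dots$ in order of time.

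We first claim that if $I$ and $J$ are not linked after $e_j$, then for some choice of the first $j$ bits the tokens now in $I$ and $J$ have not met. This is clear for $j=0$, and it follows by induction if $e_j$ contains neither position. Otherwise we may write $e_j=\{I,I'\}$ with $I'\ne J$. Before $e_j$, position $J$ is linked to at most one of $I$ and $I'$. Apply the induction hypothesis to $J$ and one that is not linked to it, and choose the bit of $e_j$ so that the token there goes to $I$.

Now we show by induction on $j$ that the first $j$ bits can be given any values without changing the later bits. To flip the bit of $e_j$, use the claim and the induction hypothesis to set the first $j-1$ bits so that the tokens $\alpha,\beta$ entering $e_j$ have not met. Apply $\tau_{\alpha\beta}$, and then set the first $j-1$ bits as desired. (QED)

**The matrix** We discretize a first-order differential operator on a circle, with many channels and a potential made of short pulses. A step that annihilates a pulse crosses two channels over a short interval around $x=0$. The eigenvectors have little mass there, so a conservative step keeps them in their blocks. Almost all of the off-diagonal norm, however, sits at $x=0$, and it is exchanged as a token would be.

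Index the coordinates of $\mathbb R^{q|\Gamma|}$ by *channels* $(\alpha,g)$. Let $\Pi_I$ project onto the channels $(I,g)$, $g\in\Gamma$, and put $\Omega=\sum_I(I/q)\Pi_I$. Let $C$ have entry 1 at $((\alpha,g),(\beta,g))$ for all $\alpha\ne\beta$ and $g$, and 0 elsewhere.

Write each $g\in\Gamma$ as a product $\tau_{g,m_g}\cdots\tau_{g,1}$ of generators, and let $m=\max_gm_g$. If $\tau_{g,j}=\tau_{\alpha\beta}$, let $L_{g,j}$ be the skew-symmetric matrix with entry 1 at $((\alpha,g),(\beta,g))$, entry $-1$ at the transposed place, and no other nonzero entries.

Let $N$ be large and $\nu=N^{-1/4}$. Take a smooth function $\psi\ge0$, supported in $(0,1)$, with integral $\pi/2$. On $[-\pi,\pi]$, extended periodically, define

$$f_j(x)=\frac1\nu\Big[\psi\Big(m+2-j+\frac x\nu\Big)-\psi\Big(m+2-j-\frac x\nu\Big)\Big],\qquad W(x)=i\sum_{g,j}f_j(x)L_{g,j}.$$

The terms of $W$ are the *pulses*. They vanish outside $|x|\le(m+1)\nu$. As $x$ increases from $-\pi$ to 0, it passes through the disjoint supports of $f_1,\dots,f_m$ in this order.

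Write $\langle\cdot\rangle$ for the average over the circle. On $\mathbb C^{q|\Gamma|}\otimes\mathbb C^N$ put

$$\Lambda=\mathrm{Id}\otimes\operatorname{diag}(1,\dots,N),\qquad \Phi(x)=\mathrm{Id}\otimes N^{-1/2}(e^{-ix},\dots,e^{-iNx})^\top,\qquad \mathcal T(W)=N\langle\Phi W\Phi^*\rangle .$$

Then $\Phi(x)$ is an isometry and $\Phi'=-i\Lambda\Phi$. The matrix $\mathcal T(W)$ is block Toeplitz, built from the Fourier coefficients $\hat W_u$. We also write $\Pi_I$ and $\Omega$ for their tensor products with the identity of order $N$. The hard matrix is

$$A=\Lambda+\Omega+\mathcal T(W)+N^{3/4}\,\Phi(0)C\Phi(0)^*.\tag{4}$$

It is real symmetric, because $W$ is Hermitian and $W(-x)=\overline{W(x)}$. Block $I$ is the range of $\Pi_I$, so $b=|\Gamma|N$. The block diagonal part of $A$ is $\Lambda+\Omega$.

**The ideal evolution** Fix a schedule, and put $\sigma_{g,j}=\tau_{g,j}\cdots\tau_{g,1}(0)$. Say that pulse $(g,j)$ is *absorbed* in the step where its two tokens first meet under $\sigma_{g,j-1}$. Let $W_t$ be the sum of the pulses absorbed in steps $1,\dots,t$. Obtain $C_t$ from $C$ by deleting the entries $((\alpha,g),(\beta,g))$ for which $\alpha$ and $\beta$ meet in these steps under $g(0)$. Define

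$$U_t'=-iW_tU_t,\qquad U_t(-\pi)=\mathrm{Id},\qquad \Pi_{I,t}(x)=U_t(x)\Pi_IU_t(x)^\top .$$

The matrix $U_t(x)$ is real orthogonal, even in $x$, and equal to the identity for $(m+1)\nu\le|x|\le\pi$.

Passing through an absorbed pulse rotates its two channels by $\pi/2$, which exchanges them up to sign. Likewise, passing from $\sigma_{g,j-1}$ to $\sigma_{g,j}$ exchanges the paths of the two tokens from their first meeting on. Induction on $j$ gives the following description. Within copy $g$, just after $x<0$ has passed the support of $f_j$, the matrix $\Pi_{I,t}(x)$ projects onto the channel of the token that is in position $I$ after $t$ steps under $\sigma_{g,j}$.

Within copy $g$, the matrix $U_t$ is constant across a pulse that is not yet absorbed. Summing over the ordered pairs $(X,Y)$ that form a pivot of step $t+1$, we therefore obtain

$$\sum\Pi_{X,t}(W-W_t)\Pi_{Y,t}=W_{t+1}-W_t,\qquad \sum\Pi_{X,t}(0)\,C_t\,\Pi_{Y,t}(0)=C_t-C_{t+1}.\tag{5}$$

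**Basic estimates** Below, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ the trace norm. All $O$ and $o$ terms refer to $N\to\infty$ with $p$, $k$ and $\kappa$ fixed. They are uniform in $x$, in the schedule, and in the $\kappa$-conservative choices of $P$.

Since $\langle\Phi\Phi^*\rangle=\mathrm{Id}/N$, every matrix $B$ satisfies

$$\langle\|B\Phi\|_F^2\rangle=\|B\|_F^2/N,\qquad \langle\|\Phi^*B\Phi\|\rangle\le\|B\|_1/N.\tag{6}$$

The second relation follows from the Cauchy–Schwarz inequality for $B$ of rank one, and then from the singular value decomposition.

The truncated shift by $u$ places multiplies $\Phi(x)$ by $e^{iux}$, with an error of norm at most $\sqrt{|u|/N}$. The Fourier coefficients of any sum of pulses are $O((1+\nu|u|)^{-2})$. Summing over $u$ gives

$$\|\mathcal T(W_t)\Phi(x)-\Phi(x)W_t(x)\|=O(\nu^{-3/2}N^{-1/2})=o(1).\tag{7}$$

We also have

$$\langle\|W-W_t\|\rangle=O(1),\qquad \|\mathcal T(W)\|_F^2\le N\langle\|W\|_F^2\rangle=O(N^{5/4}).\tag{8}$$

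Finally, let $\Theta_t'=-i(\Omega+W_t)\Theta_t$ with $\Theta_t(-\pi)=\mathrm{Id}$. The unitary matrix $U_t^\top\Theta_t$ solves the equation with generator $-iU_t^\top\Omega U_t$. This generator is bounded, and it equals $-i\Omega$ outside a set of measure $O(\nu)$ in each period. Hence

$$\Theta_t(x)=U_t(x)\,e^{-i\Omega(x+\pi)}+O(\nu)\qquad(-\pi\le x\le3\pi).\tag{9}$$

**The actual evolution** We work in the original basis. Let $Q_{I,t}$ project onto the span of block column $I$ of $V^{(t)}$. Put

$$D_t=\sum_IQ_{I,t}AQ_{I,t},\qquad E_t=A-D_t,\qquad \mathcal P_t(B)=\sum Q_{X,t}BQ_{Y,t},$$

where the last sum is taken as in (5). Then $\operatorname{off}(A^{(t)})=\|E_t\|_F$.

A step preserves $Q_{X,t}+Q_{Y,t}$ for each pivot and diagonalizes $A$ compressed to its range. Therefore $E_{t+1}=E_t-\mathcal P_t(E_t)$. We split $E_t=F_t+G_t$, where both terms follow this recursion, starting from

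$$F_0=\mathcal T(W),\qquad G_0=N^{3/4}\Phi(0)C\Phi(0)^*.$$

The map $B\mapsto B-\mathcal P_t(B)$ does not increase the Frobenius norm, and it multiplies the trace norm by at most $q+1$. With (8), this gives

$$\|F_t\|_F=O(N^{5/8}),\qquad\|G_t\|_1=O(N^{3/4}).\tag{10}$$

**Lemma 7** *If all the steps are $\kappa$-conservative, then for $0\le t\le k$ and all $I$:*

(a) $\|F_t-\mathcal T(W-W_t)\|_1=o(N)$;

(b) $\|G_t-N^{3/4}\Phi(0)C_t\Phi(0)^*\|_F=o(N^{3/4})$;

(c) $\|Q_{I,t}\Phi(x)-\Phi(x)\Pi_{I,t}(x)\|=o(1)$.

**Proof** For $t=0$ all three differences vanish. Assume the statements for some $t<k$.

*Step 1: the annihilated part.* By (c), for any matrix $B$ on the channels,

$$Q_{X,t}\Phi B\Phi^*Q_{Y,t}=\Phi\,\Pi_{X,t}B\,\Pi_{Y,t}\Phi^*+o(1)\|B\|.$$

The matrices involved have bounded rank, so this holds in the trace norm. Take $B=W(x)-W_t(x)$, multiply by $N$ and average over $x$. By (5) and (8),

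$$\|\mathcal P_t(\mathcal T(W-W_t))-\mathcal T(W_{t+1}-W_t)\|_1=o(N).$$

This proves (a) for $t+1$. Taking $x=0$ and $B=C_t$ proves (b) for $t+1$. From (a) and (10) we conclude that

$$D_{t+1}=\tilde D+R,\qquad \tilde D=\Lambda+\Omega+\mathcal T(W_{t+1}),\qquad\|R\|_1=o(N).\tag{11}$$

In the rest of the proof, $U$ and $\Theta$ stand for $U_{t+1}$ and $\Theta_{t+1}$.

*Step 2: the eigenvalues modulo 1 identify the blocks.* By (7), the derivative of $e^{is\tilde D}\Phi(x+s)\Theta(x+s)$ with respect to $s$ is $o(1)$. Integrating over $0\le s\le2\pi$ and using (9), we get

$$e^{2\pi i\tilde D}\Phi(x)=\Phi(x)\,U(x)e^{2\pi i\Omega}U(x)^\top+o(1).$$

Since $U(x)$ is the identity outside a set of measure $O(\nu)$, (6) gives $\|e^{2\pi i\tilde D}-e^{2\pi i\Omega}\|_F^2=o(N)$. The difference $e^{2\pi iD_{t+1}}-e^{2\pi i\tilde D}$ has trace norm at most $2\pi\|R\|_1$ and spectral norm at most 2. Hence

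$$\|e^{2\pi iD_{t+1}}-e^{2\pi i\Omega}\|_F^2=o(N).\tag{12}$$

*Step 3: a conservative step moves little.* By (c) and (6),

$$\|Q_{I,t}-\Pi_I\|_F^2=o(N).\tag{13}$$

Consider a pivot $\{X,Y\}$ of step $t+1$, with eigenvector matrix $P$. The corresponding $2b$ columns $z_l$ of $V^{(t+1)}$ are orthonormal eigenvectors of $D_{t+1}$, say with eigenvalues $\lambda_l$. By (12),

$$\sum_l\sum_I|e^{2\pi i\lambda_l}-e^{2\pi iI/q}|^2\,\|\Pi_Iz_l\|^2=o(N).$$

For each $l$, the distance $|e^{2\pi i\lambda_l}-e^{2\pi iI/q}|$ is at least $\sin(\pi/q)$ for $I=X$ or for $I=Y$. Put $\mu_l=\|Q_{X,t}z_l\|^2$, so that $1-\mu_l=\|Q_{Y,t}z_l\|^2$. Using (13), we obtain

$$\sum_l\min(\mu_l,1-\mu_l)=o(N).$$

The number $\mu_l$ is the squared norm of the upper half of column $l$ of $P$, and $\sum_l\mu_l=b$. If $S$ indexes the $b$ largest $\mu_l$, then

$$b\,\Delta_*(P)=\sum_{l\notin S}\mu_l=\sum_{l\in S}(1-\mu_l).$$

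Either $\mu_l\ge1/2$ throughout $S$, or $\mu_l<1/2$ throughout its complement. In both cases the last sum is at most $\sum_l\min(\mu_l,1-\mu_l)$. Thus $\Delta_*(P)=o(1)$, and since the step is conservative, $\Delta(P)=o(1)$.

For $I=X,Y$ we have $\|Q_{I,t+1}-Q_{I,t}\|_F^2=2b\,\Delta(P)$, and unmatched positions do not change. So (13) holds for $t+1$.

*Step 4: from the average to every $x$.* Let $Q=Q_{I,t+1}$ and $\hat Q(x)=\Phi(x)^*Q\Phi(x)$. As $Q$ commutes with $D_{t+1}$, (11) and (7) give

$$\hat Q'=i\Phi^*[\Lambda,Q]\Phi=-i[\Omega+W_{t+1},\hat Q]-i\Phi^*[R,Q]\Phi+o(1).$$

By (6), the average norm of $\Phi^*[R,Q]\Phi$ is at most $2\|R\|_1/N=o(1)$. Hence $\Theta^*\hat Q\,\Theta$ varies by $o(1)$ over $[-\pi,\pi]$.

By (13) for $t+1$ and (6), there is a point $x_0$ with $1\le|x_0|\le\pi$ at which $\hat Q(x_0)=\Pi_I+o(1)$. There $U(x_0)=\mathrm{Id}$, and $\Omega$ commutes with $\Pi_I$. So (9) shows that $\Theta^*\hat Q\,\Theta=\Pi_I+o(1)$, first at $x_0$ and then everywhere. Using (9) again, $\hat Q(x)=\Pi_{I,t+1}(x)+o(1)$.

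Finally, writing $\Pi=\Pi_{I,t+1}(x)$,

$$(Q\Phi-\Phi\Pi)^*(Q\Phi-\Phi\Pi)=\hat Q-\hat Q\Pi-\Pi\hat Q+\Pi=o(1).$$

This is (c) for $t+1$. (QED)

**Theorem 8** *Let $p\ge2$, $k\ge1$, $\delta>0$ and $\kappa$ be given. There are a block size $b$ and a real symmetric matrix $A$ of order $2pb$, with $\operatorname{off}(A)>0$, that have the following property. For every schedule of length $k$ and every $\kappa$-conservative choice of the eigenvector matrices,*

$$\operatorname{off}(A^{(t)})^2\ge(\gamma_t-\delta)\operatorname{off}(A)^2\qquad(1\le t\le k).$$

**Proof** Take the matrix (4). By (10) and Lemma 7(b),

$$\operatorname{off}(A^{(t)})=N^{3/4}\big(\|C_t\|_F+o(1)\big)\qquad(0\le t\le k).$$

The ratio $\|C_t\|_F^2/\|C\|_F^2$ is the probability that a uniform pair of distinct tokens does not meet in steps $1,\dots,t$ under $g(0)$, for uniform $g\in\Gamma$. By Lemma 6, $g(0)$ is a uniform switching of the schedule with its repeated pivots deleted. By Lemma 3, the ratio is therefore at least $\gamma_t$. The error terms are uniform, so one sufficiently large $N$ serves all schedules. (QED)

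Whatever information an ordering uses, it produces some schedule. So for any rule that always returns $\kappa$-conservative eigenvector matrices, Theorems 4 and 8 give

$$\min_{\text{orderings}}\ \sup_{b,\,A}\ \frac{\operatorname{off}(A^{(k)})^2}{\operatorname{off}(A)^2}=\gamma_k\qquad(p\ge2,\ k\ge1).$$

The lower bound does not depend on degeneracy or ill conditioning. Adding to (4) any symmetric matrix of trace norm at most 1 changes the block diagonal part and $F_0$ by $O(1)$ in trace norm, which leaves the proof intact. The hard matrices thus contain an open set, and after a shift they are positive definite with condition number as close to 1 as desired. Since $b$ grows with $k$, there is no conflict with ultimate quadratic convergence for a fixed matrix.

## 5. Conclusion

For a fixed partition and conservative rotations, we have found the exact worst-case convergence of the best ordering of the parallel block Jacobi method, uniformly in the block size. It is given by recurrence (3) and is attained by the shuffle ordering. In particular, no ordering has a superlinear guarantee in this setting. As $p\to\infty$, exact maximum weight matching is asymptotically optimal, and the greedy guarantee of [7] is within a factor $2+o(1)$ in the number of steps.

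These are worst-case results. The hard matrices have very large blocks, and we make no claim about running times on typical matrices. The arrangement of eigenvectors by increasing eigenvalue, as returned by LAPACK, is covered by Theorem 4 but is not conservative. Whether some ordering can exploit it to beat $\gamma_k$ remains open.
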